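# The Price of Fresh Curvature: Lower Bounds and a Corrected Guarantee for SketchySGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** SketchySGD preconditions stochastic gradients with a sketched Hessian that is regularized by $\rho$ and refreshed every $u$ iterations. Its analysis asserts that a fixed learning rate $\eta$ leads to error $O(\eta\sigma^2/\rho)$ for every $u$, where $\sigma^2$ is the gradient variance at the minimizer. We show that this fails for strongly convex problems in two dimensions, even with exact Hessians. The missing factor is
$$\chi=1+\Gamma\min\{\Lambda,1/(\eta u)\}.$$
Here $\Lambda$ is a preconditioned smoothness constant, and $\Gamma$ measures how far the local Hessian overstates the objective gap. For learning rates below an explicit threshold, and on the event that the sketches are accurate, we prove an upper bound with the factor $\chi\log(e+\eta u\Lambda)$. For $\Lambda,\Gamma\ge1$ and $\eta u\le\Gamma$, we prove a lower bound with the factor $\chi$. Under interpolation, and for $\eta u\Lambda\le1$, we also determine the worst-case stability threshold up to constants. It shows that, with a refresh at every step, the originally prescribed learning rate needs a gradient batch that grows with the condition number. The hard instances depend on the hyperparameters and the iteration budget. For least squares $\Gamma=1$, and for logistic regression $\Gamma$ is at most quadratic in the largest margin at the minimizer.

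## 1. Introduction

Stochastic gradient descent (SGD) is cheap per iteration but slow on ill-conditioned problems. Hessian preconditioning is the natural remedy, yet its classical guarantees are worse than those of SGD. They carry extra powers of the condition number [1] or require large gradient batches [2, 3]. It is natural to suspect that these costs are artifacts of the analysis.

Frangella, Rathore, Zhao and Udell [4] give a theory for their method, SketchySGD, in which the costs disappear. It allows any gradient batch size and any update frequency, and it yields a noise ball of the same form as that of SGD. In this theory, the only reason to refresh the preconditioner rarely is to save computation.

This paper shows that the costs are real and that the update frequency controls them. A refreshed preconditioner depends on the iterate, and hence on past gradient noise. This dependence can turn zero-mean fluctuations in a steep direction into steady uphill motion in a flat direction. Averaging does not remove the resulting bias. We construct problems on which this happens, and we prove a new convergence theorem showing that they are the worst possible up to a logarithm.

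### 1.1. SketchySGD

The goal is to minimize $f(w)=\frac1n\sum_{i=1}^nf_i(w)$ over $w\in\mathbb R^p$. We study the theoretical version of the method [4, Algorithm 4.1].

> **Algorithm 1.** Input: $\hat w^{(0)}$, learning rate $\eta$, regularization $\rho>0$, update period $u$, stage length $m$ (a multiple of $u$), number of stages $S$, gradient batch size $b_g$.
>
> For $t=1,\dots,S$, set $w_0=\hat w^{(t-1)}$, and for $k=0,\dots,m-1$:
>
> 1. If $u$ divides $k$, form a randomized Nyström approximation $\hat H$ of a minibatch Hessian at $w_k$, and set $P=\hat H+\rho I$.
> 2. Draw a batch $B_k$ and set $w_{k+1}=w_k-\eta P^{-1}g_{B_k}(w_k)$.
>
> End the stage with $\hat w^{(t)}=\frac1m\sum_{k<m}w_k$.

Batches are independent, and each is drawn uniformly without replacement. We use two properties of the Nyström approximation [5]. It lies between $0$ and the minibatch Hessian in the Loewner order, and it is exact when the sketch has rank $p$.

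**Contributions.**

1. We construct planar, strongly convex problems on which the expected error is at least a constant times $\chi\eta\sigma^2/\rho$, provided $\eta u\le\Gamma$ and the run has at least $56\Gamma/\eta$ iterations (Theorem 4.8).
2. We prove the corresponding upper bound for convex problems with finite $\Gamma$ and small enough $\eta$ (Theorem 4.7). The bounds match up to constants when $\eta u\Lambda\le1$, and up to a logarithm otherwise.
3. We show that the expected error can grow exponentially under interpolation. The threshold is sharp up to constants when $\eta u\Lambda\le1$ (Theorem 4.9).
4. We deduce that the convex, strongly convex and interpolation guarantees of [4] fail as stated (Corollary 4.10). We also show that, among runs with $\eta u\le\Gamma$, the worst-case cost of reaching a small error drops abruptly at a critical update period (Corollary 4.11).

### 1.2. Roadmap

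Section 2 describes the hard instances, and Section 3 discusses earlier work. Section 4 states the results and proves the three theorems. Appendix A contains the remaining proofs.

### 1.3. Notation

We write $g$ and $H$ for the gradient and Hessian of $f$, and $g_B$ for the mean gradient over a batch $B$. We fix a minimizer $w_\star$ and put $F=f-f(w_\star)$ and $\|v\|_A^2=v^TAv$. As in [4],
$$\nu=\frac{n-b_g}{b_g(n-1)},\qquad \sigma^2=\frac\nu n\sum_{i=1}^n\|\nabla f_i(w_\star)\|^2 .$$
If $f$ is $L$-smooth and $\mu$-strongly convex, then $\kappa=L/\mu$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 2. The hard instances: construction and parameter selection

**Parameters.** Fix $\Lambda,\Gamma\ge1$ and $\eta,u$ with $\eta u\le\Gamma$. Put
$$a=\frac1{4\Gamma},\quad b=\frac14\min\Big\{\Lambda,\frac1{\eta u}\Big\},\quad \alpha=\eta a,\quad h=\eta b,\quad \theta=\max\{1,b\}.$$
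Then $a\le b$ and $hu\le1/4$. We work in coordinates $z=(x,y)$, with $Q=\operatorname{diag}(a,b)$ and $\varphi(z)=\frac12z^TQz$.

**Gradient noise.** Let $n\ge2b_g$ be even. Half of the samples have loss $\varphi_+$ and half have loss $\varphi_-$, in one of two models:

- *Additive:* $\varphi_\pm=\varphi\pm\varsigma y/\sqrt\nu$, where $\varsigma=\sigma/(2\sqrt\rho)$. Put $G(z)=(0,\varsigma)$.
- *Interpolating:* $\varphi_\pm=\varphi\pm\frac12\sqrt{ab}\,xy$. Put $\varsigma=\frac12\sqrt{\nu ab}$ and $G(z)=\varsigma\,(y,x)$.

In both models the minibatch gradient is $Qz+\xi_kG(z)$, where $\sqrt\nu\,\xi_k$ is the mean sign in $B_k$. The $\xi_k$ are independent and symmetric, with variance one.

Hoeffding's comparison [6, Theorem 4] says that the expectation of a continuous convex function of a sample sum is no larger without replacement than with it. Since $1/(2b_g)\le\nu\le1/b_g$, this gives $\mathbb E\xi_k^4\le12$. Any deterministic linear combination $X$ of the $\xi_k$ therefore has $\mathbb EX^4\le12(\mathbb EX^2)^2$. By Hölder's inequality,
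$$\mathbb E|X|\ge(\mathbb EX^2/12)^{1/2}.\tag{2.1}$$

**The preconditioner.** Let $\delta\le1/10$ be a positive absolute constant, chosen in the proof of Theorem 4.8. Let $j(k)=u\lfloor k/u\rfloor$ be the latest refresh time, and put $s_k=\operatorname{sgn}y_{j(k)}$, with $\operatorname{sgn}0=1$. Consider
$$z_{k+1}=z_k-\eta A_{s_k}\big(Qz_k+\xi_kG(z_k)\big),\qquad A_s=\begin{pmatrix}1&-\delta s\\-\delta s&1\end{pmatrix},\tag{2.2}$$
with the averaging and restarts of Algorithm 1. As $y$ relaxes toward zero from either side, the off-diagonal entry pushes $x$ in the positive direction.

**Realization by exact Hessians.** Fix an initial point and a budget $N$. Let $Z$ consist of $(0,0)$, $(0,-1)$, and all iterates and stage averages that (2.2) can produce with $mS\le N$. This set is finite. Define
$$D=2\sqrt\rho\,\operatorname{diag}(\sqrt\theta,1),\qquad M_s=A_s^{-1}-\rho D^{-2}.$$
Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. With $Q_\pm=\nabla^2\varphi_\pm$, set
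$$\tilde\varphi_\pm(z)=\varphi_\pm(z)+\frac12\sum_{\bar z=(\bar x,\bar y)\in Z}\beta\Big(\frac1R\log\frac{\|z-\bar z\|}{\varrho}\Big)(z-\bar z)^T(M_{\operatorname{sgn}\bar y}-Q_\pm)(z-\bar z).\tag{2.3}$$
We first take $R$ large and then $\varrho$ small. The sample losses are $f_i(w)=\tilde\varphi_\pm(Dw)$. Proposition 4.4 shows that they are convex and that Algorithm 1 follows (2.2) on them.

## 3. Comparison to previous work

**Upper bounds.** Byrd et al. [1] analyze preconditioners with bounded eigenvalues through the descent lemma. Meng et al. [7] prove linear convergence of regularized subsampled Newton under interpolation, with a learning rate that depends on a strong growth constant. These analyses allow a changing preconditioner but gain nothing from lazy updates. Scott et al. [8] bound noise floors for a fixed preconditioner. Doikov, Chayti and Jaggi [9] use lazy Hessians to save computation when gradients are exact.

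The analysis of [4] combines expected smoothness [10] with quadratic regularity [11]. Its proof cancels $\|w_{k+1}-w_\star\|^2_{P_k}$ against $\|w_{k+1}-w_\star\|^2_{P_{k+1}}$, which is not justified at a refresh. Our examples show that no other argument can recover the conclusions. The result for quadratics with a fixed preconditioner [4, Corollary 4.17] is unaffected.

**Table 1.** Size of the noise ball up to constants, in units of $\eta\sigma^2/\rho$, for $\mu\le\rho\le L$. In the first row, a uniform second-moment bound replaces $\sigma^2$.

| Result | Type | Size |
|---|---|---|
| Recursion (3.22) of [1], with a fixed rate | upper bound | $\kappa L/\rho$ |
| [4, Theorem 4.15] | asserted upper bound | $1$ |
| Theorem 4.7, small $\eta$ | upper bound | $\chi\log(e+\eta u\Lambda)$ |
| Theorem 4.8, $\eta u\le\Gamma$ | lower bound | $\chi$ |

**Lower bounds.** Reddi, Kale and Kumar [12] found a related telescoping gap in the analysis of Adam, whose preconditioner depends on the current stochastic gradient. Here the preconditioner is an exact regularized Hessian and is independent of the current batch. Vary et al. [13] prove lower bounds for a poorly chosen fixed preconditioner. An and Huo [14] find how fast a preconditioner should stabilize to preserve the central limit theorem for averaged SGD. Their tightness example prescribes the preconditioners and errors separately, whereas ours are produced by running the algorithm.

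**Techniques.** Prescribing derivatives along the iterates is a standard way to build worst-case examples [15], and the logarithmic cutoff in (2.3) is classical. Rectification of unbiased noise is known in physics as a ratchet effect [16]. Our upper bound uses the suffix-averaging argument of Shamir and Zhang [17].

## 4. Theory

### 4.1. Assumptions

**Assumption 4.1.** Each $f_i$ is convex and $C^2$, and $f$ has a minimizer. There are constants $\gamma_u^\rho,\gamma^{\max},\tau$ such that, for all $w,w'$ and $i$,
$$H(w)\preceq\gamma_u^\rho\,(H(w')+\rho I),\qquad \nabla^2f_i(w)\preceq\gamma^{\max}(\nabla^2f_i(w')+\rho I),$$
$$\nabla^2f_i(w)+\rho I\preceq\tau\,(H(w)+\rho I).$$

These are the upper quadratic regularity and dissimilarity constants of [4]. That paper also uses a constant $\gamma_\ell$ with $\gamma_\ell H(w')\preceq H(w)$ for all $w,w'$. For a sketch accuracy $\zeta\in(0,1)$, it sets
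$$\mathcal L_P=(1+\zeta)\big[(1-\nu)\gamma_u^\rho+\nu\tau\gamma^{\max}\big].$$

We call a refresh at $w$ *good* if $H(w)+\rho I\preceq2P$, and we let $\mathcal E$ be the event that every refresh is good. This is weaker than the two-sided event $\mathcal E^{(1)}$ of [4, Corollary 4.12]. Dividing our upper bounds by $\mathbb P(\mathcal E)$ gives bounds conditional on $\mathcal E$.

### 4.2. Curvature overshoot

**Definition 4.2.** The objective has *overshoot at most* $\Gamma\ge1$ if
$$\tfrac12\|w-w_\star\|^2_{H(w)}\le\Gamma F(w)\quad\text{for all }w.$$
A problem satisfying Assumption 4.1 is *$(\Lambda,\Gamma,\mathcal V)$-regular* if its overshoot is at most $\Gamma$, $2\gamma_u^\rho\le\Lambda$, and $2\nu\tau\gamma^{\max}\le\mathcal V$.

**Lemma 4.3 (Overshoot of common objectives).** One may take $\Gamma=1/\gamma_\ell$ whenever $0<\gamma_\ell\le1$, and $\Gamma=1$ for quadratics. For logistic regression,
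$$f_i(w)=\log(1+e^{-\mathbf a_i^Tw})+\tfrac\lambda2\|w\|^2,\qquad\lambda\ge0,$$
one may take $\Gamma=3+11\max_i|\mathbf a_i^Tw_\star|^2$ whenever a minimizer exists.

The proof is in Appendix A.1.

### 4.3. Quality of the hard instances

Call a problem *admissible* for $\Lambda,\Gamma\ge1$ if it is $(32\Lambda,32\Gamma,64\Lambda/b_g)$-regular and $\mu$-strongly convex with $\rho/\mu\le4\Gamma$.

**Proposition 4.4 (Realization).** For suitable $R$ and $\varrho$, both instances of Section 2 have the following properties.

1. They are $C^\infty$ and admissible, with $w_\star=0$. One may take $\gamma_u^\rho=\gamma^{\max}=16\theta$, $\tau=2$, $L=16\rho\theta$ and $\mu=\rho\min\{\theta a,1\}$. In particular, $\kappa\le64\max\{\Gamma,\Lambda\}$.
2. The variance at the minimizer is $\sigma^2$ in the additive model and $0$ in the interpolating model.
3. For $mS\le N$, sketch rank $2$ and any Hessian batch size, every refresh gives $P=H(w_k)+\rho I$. The points $z_k=Dw_k$ follow (2.2), and $F(w)=\varphi(Dw)$ at all iterates and stage averages.
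4. The best possible values of $\gamma_u^\rho,\gamma^{\max},\tau,\gamma_\ell,L,\mu$ do not depend on $Z$.

The proof is in Appendix A.2. On these instances $\mathcal E$ holds surely, so more accurate sketches cannot help. The next lemma, proved in Appendix A.3, quantifies the push on $x$.

**Lemma 4.5 (Drift).** In either model, suppose a stage of (2.2) starts with $\mathbb Ex_0\ge0$. Then, throughout the stage, $\mathbb Ex_k\ge0$ and
$$\mathbb Ex_{k+1}\ge(1-\alpha)\,\mathbb Ex_k+\tfrac34\delta h\,\mathbb E|y_{j(k)}|.$$

### 4.4. Controlling the iterates between refreshes

Put $T=\eta u$ and $\ell=\log(1+T\Lambda)$.

**Lemma 4.6 (One block).** Consider a $(\Lambda,\Gamma,\mathcal V)$-regular problem with $\eta\Lambda\le1$. Condition on $w_0$ and on a good $P$ formed at $w_0$. Write $F_k=\mathbb EF(w_k)$, $d_k=w_k-w_\star$, and
$$v=\max_{k<u}\mathbb E\|g_{B_k}(w_k)-g(w_k)\|_{P^{-1}}^2 .$$
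Then:

- (a) $F_k\le F_i+4\eta v\ell$ for $0\le i\le k\le u$.
- (b) $\|\mathbb Ew_u-w_0\|_P^2\le2T(F_0-F_u+6\eta v\ell)$.
- (c) $\frac12\mathbb E\|d_u\|_P^2\le\frac12\|d_0\|_P^2-TF_u+T\eta v(1+4\ell)$.
- (d) If $32\eta\ell\mathcal V\le1$, then $v\le4\sigma^2/\rho+8\mathcal VF_0$.

The proof is in Appendix A.4.

### 4.5. Convergence of SketchySGD

Define
$$\chi=1+\Gamma\min\{\Lambda,1/T\},\qquad\tilde\chi=\chi\log(e+T\Lambda),$$
$$V(w)=\tfrac\rho2\|w-w_\star\|^2+(2\Gamma+T)F(w).$$

**Theorem 4.7 (Upper bound).** Run Algorithm 1 on a $(\Lambda,\Gamma,\mathcal V)$-regular problem, with $\eta\Lambda\le1$ and $800\,\eta\tilde\chi\mathcal V\le1$. After one stage,
$$\mathbb E\big[1_{\mathcal E}F(\hat w^{(1)})\big]\le\frac{8V(\hat w^{(0)})}{\eta m}+800\,\tilde\chi\,\frac{\eta\sigma^2}\rho .$$
If $f$ is also $\mu$-strongly convex and $\eta m\ge16(\rho/\mu+2\Gamma+T)$, then after $S$ stages,
$$\mathbb E\big[1_{\mathcal E}F(\hat w^{(S)})\big]\le2^{-S}F(\hat w^{(0)})+1600\,\tilde\chi\,\frac{\eta\sigma^2}\rho .$$

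**Discussion.** For least squares we may take $\Gamma=1$ and $\Lambda=2$, so $\chi\le3$ for every $u$. In general, $\chi\le2$ once $u\ge\Gamma/\eta$. For logistic regression, Lemma 4.3 makes this an explicit sufficient update period, and the first bound needs no ridge term.

The factor $\tilde\chi$ enters twice, in the noise ball and in the learning-rate restriction. The next two theorems show that $\chi$ is needed in both places.

### 4.6. Lower bounds

In both theorems, $\rho>0$, $b_g$ and $N$ are arbitrary, and the problem is one of the planar instances of Proposition 4.4.

**Theorem 4.8 (Noise ball).** There is an absolute $c_0>0$ with the following property. Let $\Lambda,\Gamma\ge1$, $\eta u\le\Gamma$, $\sigma>0$, and $0\le\Delta\le\chi\eta\sigma^2/(8\rho)$. There are an admissible problem with variance $\sigma^2$ and an initial point with $F(\hat w^{(0)})=\Delta$ such that
$$\mathbb EF(\hat w^{(S)})\ge c_0\,\chi\,\frac{\eta\sigma^2}\rho$$
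whenever $m\ge2$ and $56\Gamma/\eta\le mS\le N$. If $S=1$, the bound also holds for the last iterate $w_m$.

**Theorem 4.9 (Instability under interpolation).** There is an absolute $C_0$ with the following property. Let $\Lambda,\Gamma\ge1$ and
$$\eta\,\Gamma\min\{\Lambda,1/(\eta u)\}^2\ge C_0b_g .$$
There are an admissible problem with $\sigma=0$ and an initial point $\hat w^{(0)}\ne w_\star$ such that, for $mS\le N$, the iterates of the first stage satisfy
$$\mathbb EF(w_k)\ge\tfrac12e^{\eta k/\Gamma}F(\hat w^{(0)}).$$
If also $m\ge8\Gamma/\eta$, then $\mathbb EF(\hat w^{(S)})\ge4^SF(\hat w^{(0)})$.

**Discussion.** Suppose $\eta u\Lambda\le1$. If $\Gamma\ge\Lambda$, the instances have $\kappa\asymp\Gamma$ and $L/\rho\asymp\Lambda$. The noise ball is then enlarged by a factor of order $\kappa L/\rho$. Exact Hessians therefore attain the classical factor in Table 1.

Suppose in addition that $32\eta\Lambda\le1$. On admissible interpolating problems, Theorem 4.7 gives linear convergence when $\eta\Gamma\Lambda^2\le cb_g$. Theorem 4.9 gives exponential growth when $\eta\Gamma\Lambda^2\ge C_0b_g$. At $\eta\asymp1/\Lambda$, the critical batch size is thus of order $\Gamma\Lambda$.

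**Corollary 4.10.** Theorem 4.13, Theorem 4.15 and Corollary 4.16 of [4] are false as stated. They fail for $p=2$, $u=1$, exact Hessians, and every fixed $b_g$.

The proof is in Appendix A.5.

### 4.7. When does refreshing hurt?

A smaller learning rate shrinks the noise ball but slows the method. The next result accounts for this trade-off. Let $C_1=e^{57}$. We say that $(\eta,u,m,S)$ *succeeds* if $\mathbb E[1_{\mathcal E}F(\hat w^{(S)})]\le\epsilon$ on every admissible problem with variance $\sigma^2$ and $F(\hat w^{(0)})\le C_1\epsilon$.

**Corollary 4.11 (Critical update period).** Let $\Lambda,\Gamma\ge1$ and $K=\sigma^2/(\rho\epsilon)\ge\Lambda$. For a given $u$, let $N(u)$ be the least value of $mS$ among successful choices with $\eta u\le\Gamma$. There are absolute constants $c,C$ such that:

1. If $u\le c\,\Gamma K$, then $N(u)\asymp\Gamma^2\Lambda K$.
2. If $u\ge C\,\Gamma K\log(e\Gamma\Lambda)$, then $N(u)=O(u)$.

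The proof is in Appendix A.6. Moderate laziness gives no worst-case benefit. Near $u=\Gamma K$, the cost falls by a factor of $\Gamma\Lambda$, up to a logarithm.

For example, take $u=1$, $\Gamma=\Lambda$ and $\eta\le1/\Lambda$. The hard instances then have $\rho\asymp\mu$ and $\kappa\asymp\Lambda$, and they require order $\kappa^3\sigma^2/(\mu\epsilon)$ iterations. The corresponding term in [4, Theorem 4.15] is $O(\kappa\sigma^2/(\mu\epsilon))$.

**Remark 4.12 (The automated learning rate).** The practical version [4, Algorithm 1.1] omits averaging and sets $\eta=1/(2\lambda_1(P^{-1}H'))$ for a fresh minibatch Hessian $H'$. On our instances with $\Lambda=1$, we have $P^{-1}H'=I-A_s/4$ at every refresh. With exact eigenvalue computation, the rule returns the constant $\eta=2/(3+\delta)$. The last-iterate statements of Theorems 4.8 and 4.9 therefore apply to that version too.

### 4.8. Proofs of Theorems 4.7, 4.8 and 4.9

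**Proof of Theorem 4.7.** The potential $V$ does not involve $P$, so it can be telescoped across refreshes.

Consider one block with a good $P$, and put $\bar d=\mathbb Ew_u-w_0$. Since $P=\hat H+\rho I$ and $\hat H\succeq0$,
$$\tfrac\rho2\big(\mathbb E\|d_u\|^2-\|d_0\|^2\big)\le\tfrac12\big(\mathbb E\|d_u\|_P^2-\|d_0\|_P^2\big)-d_0^T\hat H\bar d .$$
By Young's inequality and $\hat H\preceq P$,
$$-d_0^T\hat H\bar d\le\frac T{4\Gamma}\|d_0\|_{\hat H}^2+\frac\Gamma T\|\bar d\|_P^2 .$$
Parts (b) and (c) of Lemma 4.6 now give
$$\mathbb EV(w_u)\le\tfrac\rho2\|d_0\|^2+2\Gamma F_0+\frac T{4\Gamma}\|d_0\|^2_{\hat H}+T\eta v\Big(1+4\ell+\frac{12\Gamma\ell}T\Big).$$

We have $1+\ell+\Gamma\ell/T\le2\tilde\chi$. For $T\Lambda\le1$ this follows from $\ell\le T\Lambda$, and otherwise the left side equals $1+\chi\ell$. Put $\mathcal R=\tilde\chi\eta\sigma^2/\rho$. By part (d) and the restriction on $\eta$, the last term above is at most
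$$24T\eta\tilde\chi v\le96T\mathcal R+TF_0/4.$$

The resulting bound on $\mathbb EV(w_u)$ is nonnegative for every $\hat H$, so we may average it over all sketches, good or not. The Nyström property gives $\mathbb E\hat H\preceq H(w_0)$, and hence $\mathbb E\|d_0\|_{\hat H}^2\le2\Gamma F(w_0)$. Therefore
$$\mathbb E\big[1_{\rm good}V(w_u)\mid w_0\big]\le V(w_0)-\tfrac T4F(w_0)+96T\mathcal R .$$

Let $I_j$ be the indicator that the first $j$ refreshes are good. Multiply the inequality for block $j$ by $I_j$ and sum to obtain
$$\frac um\sum_{j<m/u}\mathbb E[I_jF(w_{ju})]\le\frac{4V(\hat w^{(0)})}{\eta m}+384\mathcal R .$$
Within a good block, parts (a) and (d) give $F_k\le2F_0+16\mathcal R$. Convexity of $F$ yields the first claim.

Under strong convexity, $V\le(\rho/\mu+2\Gamma+T)F$. Each stage then halves the error and adds at most $800\mathcal R$, which gives the second claim. ∎

**Proof of Theorem 4.8.** Use the additive model, started at $(x_0,0)$ with $x_0\ge0$ and $\varphi(x_0,0)=\Delta$. Put $r=\varsigma\sqrt{\eta/b}$. Since $b/a=\chi-1\ge\chi/2$,
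$$\frac{b^2r^2}a=\frac ba\cdot\frac{\eta\sigma^2}{4\rho}\ge\frac{\chi\eta\sigma^2}{8\rho}\ge\Delta.\tag{4.1}$$

*Step 1: the effect of $x$ on $y$ is small.* The eigenvalues of $A_s$ are $1\pm\delta$, and $h\le1/4$. Smoothness and $\|Qz\|^2\ge2a\varphi(z)$ give
$$\mathbb E\varphi(z_{k+1})\le\mathbb E\big[\varphi(z_k)-\tfrac\eta2\|Qz_k\|^2\big]+\eta^2b\varsigma^2\le(1-\alpha)\mathbb E\varphi(z_k)+\alpha\frac{b^2r^2}a .$$
By (4.1) and convexity, $\mathbb E\varphi\le b^2r^2/a$ at every iterate and stage average. Thus $a\,\mathbb E|x_k|\le\sqrt2\,br$.

Let $y^0$ follow $y^0_{k+1}=(1-h)y^0_k-\eta\varsigma\xi_k$ from $0$, with the same averaging and restarts. The difference $e=y-y^0$ satisfies $e_{k+1}=(1-h)e_k+\delta s_k\alpha x_k$. By induction, at all times,
$$\mathbb E|y_k-y_k^0|\le\sqrt2\,\delta r.\tag{4.2}$$

*Step 2: $y$ fluctuates at scale $r$.* The variable $y_j^0$ is a deterministic linear combination of past noise variables. We use $1-h\ge e^{-2h}$ and distinguish two cases.

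If $hm\ge12$, call every stage *warm* and set $k_0=\lceil2/h\rceil\le m/4$. For $k\ge k_0$ we have $j(k)\ge1/h$. The latest $\lceil1/h\rceil$ noise variables in $y^0_{j(k)}$ then have coefficients of modulus at least $e^{-2}\eta\varsigma$.

If $hm<12$, set $k_0=0$ and $l=\lceil1/(hm)\rceil$. Call a stage *warm* if at least $l$ stages precede it. Take a noise variable with index $i\le m/2-1$ in one of the $l$ preceding stages. Its coefficient in the average of that stage has modulus
$$\frac{\eta\varsigma}m\sum_{k=i+1}^{m-1}(1-h)^{k-1-i}\ge\tfrac12\eta\varsigma(1-h)^m.$$
Each later stage, complete or partial, multiplies this by at least $(1-h)^m$. Also $(l+1)m\le25/h$. Hence at least $l\lfloor m/2\rfloor\ge1/(3h)$ coefficients of $y^0_{j(k)}$ have modulus at least $\frac12e^{-50}\eta\varsigma$.

In both cases the variance is at least $c\eta^2\varsigma^2/h=cr^2$. By (2.1), $\mathbb E|y^0_{j(k)}|\ge2c_1r$ for an absolute $c_1$ that does not depend on $\delta$. Fix $\delta=\min\{1/10,c_1/\sqrt2\}$. Then (4.2) gives $\mathbb E|y_{j(k)}|\ge c_1r$ for $k\ge k_0$ in every warm stage.

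*Step 3: the drift accumulates.* Put $x_\infty=\frac34\delta c_1rb/a$ and $\pi(k)=1-(1-\alpha)^k$. By Lemma 4.5, the mean of $x$ is always nonnegative, and in a warm stage
$$\mathbb Ex_k\ge(1-\pi(k))\,\mathbb Ex_0+\pi\big((k-k_0)_+\big)\,x_\infty.\tag{4.3}$$

Let $\bar\pi=\frac1m\sum_{k<m}\pi(k)$. At least half of the indices satisfy $k\ge(m-1)/2$, and for these $k-k_0\ge k/3$. The function $\pi$ is increasing and concave, with $\pi(0)=0$. So the stage average $\hat x$ satisfies
$$\mathbb E\hat x\ge(1-\bar\pi)\,\mathbb Ex_0+\bar\pi x_\infty/6,\qquad\bar\pi\ge\tfrac12\pi(m/4)\ge\tfrac1{16}\min\{1,\alpha m\}.$$

Stages that are not warm use at most $13/h\le13/\alpha$ iterations, while $mS\ge14/\alpha$. The number $S'$ of warm stages therefore satisfies $\alpha mS'\ge1$, so $\bar\pi S'\ge1/16$. The final average has $\mathbb E\hat x\ge(1-e^{-1/16})x_\infty/6$. By Jensen's inequality,
$$\mathbb EF(\hat w^{(S)})\ge\tfrac a2(\mathbb E\hat x)^2\ge c\,b^2r^2/a,$$
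and (4.1) gives the claim. For the last iterate, use (4.3) with $k=m$. ∎

**Proof of Theorem 4.9.** Use the interpolating model, started at $(1,0)$. Put
$$r=\varsigma\sqrt{\eta/b}=\tfrac12\sqrt{\nu\alpha},\qquad\omega=a/b,\qquad\vartheta=\omega/r.$$
The hypothesis reads $4\eta b^2/a\ge C_0b_g$, so $\vartheta^2=4a/(\nu\eta b^2)\le32/C_0$. Also $r^2\le h\omega\le\omega$, which gives $r\le\vartheta$ and $\omega\le\vartheta^2$. We take $C_0$ large, so that $\vartheta$ is as small as needed below. In particular $a\le b$, which gives $\eta u\le\Gamma$, so Section 2 applies.

*Step 1: $x$ excites $y$.* Set $\tilde y=y/r$ and $q=(x,\tilde y)$. Since $\eta\varsigma=r\sqrt h$, recursion (2.2) becomes
$$\begin{aligned}x_{k+1}&=x_k+h(-\omega x_k+\delta s_kr\tilde y_k)-\sqrt h\,\xi_k\,r(r\tilde y_k-\delta s_kx_k),\\ \tilde y_{k+1}&=(1-h)\tilde y_k+h\delta s_k\vartheta x_k-\sqrt h\,\xi_k(x_k-\delta s_kr\tilde y_k).\end{aligned}$$
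Condition on the state at a refresh time, and relabel that time as $0$. Let $q^0$ start from the same state and follow
$$x^0_{k+1}=x^0_k,\qquad\tilde y^0_{k+1}=(1-h)\tilde y^0_k-\sqrt h\,\xi_kx^0_k .$$
The drift matrices of the two recursions differ by $O(h\vartheta)$, and their noise matrices differ by $O(\sqrt h\,\vartheta)$. All of these matrices are known before $\xi_k$ is drawn. Hence
$$\mathbb E\|q_{k+1}\|^2\le(1+Ch)\,\mathbb E\|q_k\|^2,$$
$$\mathbb E\|q_{k+1}-q^0_{k+1}\|^2\le(1+Ch)\,\mathbb E\|q_k-q_k^0\|^2+Ch\vartheta^2\,\mathbb E\|q_k\|^2 .$$
It follows that $\mathbb E\|q_k-q_k^0\|\le C\vartheta\|q_0\|$ for $k\le4/h$.

The variable $\tilde y^0_k$ is $(1-h)^k\tilde y_0$ plus a symmetric linear combination of the noise. For $1/h\le k\le4/h$, symmetry and (2.1) give
$$\mathbb E|\tilde y^0_k|\ge\max\{e^{-8}|\tilde y_0|,\,c|x_0|\}\ge2c_2\|q_0\|$$
for an absolute $c_2>0$. For small $\vartheta$ we obtain $\mathbb E|\tilde y_k|\ge c_2\|q_0\|$. Removing the conditioning, for every refresh time $j$,
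$$\mathbb E|y_{j+k}|\ge c_2r\,\mathbb Ex_j\qquad(1/h\le k\le4/h).\tag{4.4}$$

*Step 2: $y$ pushes $x$ outward.* Choose a multiple $k_1$ of $u$ in $[3/h,4/h]$. At least $3/(4h)$ indices satisfy $2/h\le k<k_1$, and each has $j(k)\ge1/h$. Also $(1-\alpha)^{k_1}\ge1-4\omega\ge1/2$. Lemma 4.5 and (4.4) give
$$\mathbb Ex_{j+k_1}\ge\big(1-4\omega+\delta c_2r/4\big)\,\mathbb Ex_j .$$
Since $r=\omega/\vartheta$, the factor is at least $1+16\omega\ge e^{8\omega}\ge e^{2\alpha k_1}$ for small $\vartheta$. Between multiples of $k_1$, the mean retains at least a fraction $1-4\omega$ of its value. Thus, throughout any stage,
$$\mathbb Ex_k\ge(1-4\omega)e^{-8\omega}e^{2\alpha k}\,\mathbb Ex_0\ge\tfrac34e^{2\alpha k}\,\mathbb Ex_0.$$

The first claim follows from Jensen's inequality and $4\alpha=\eta/\Gamma$. If $m\ge8\Gamma/\eta=2/\alpha$, the stage average satisfies $\mathbb E\hat x\ge\frac34e^{\alpha(m-1)}\mathbb Ex_0\ge2\,\mathbb Ex_0$. Iterating over stages gives the second claim. ∎

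## 5. Conclusion

The update period of SketchySGD affects its accuracy and stability as well as its running time. Frequent refreshes can enlarge the noise ball by a factor of order $\Gamma\Lambda$, even with exact Hessians. For learning rates in the range of Theorem 4.7, waiting $\Gamma/\eta$ iterations between refreshes removes this factor up to a logarithm.

Our lower bounds concern fixed learning rates and expected error, and their absolute constants are not optimized. The instances depend on the hyperparameters and the budget. They have no uniform bound on their third derivatives, which the assumptions of [4] do not require. We leave open how much such a bound would help, and whether the logarithm in Theorem 4.7 is necessary.

## References

[1] R. H. Byrd, S. L. Hansen, J. Nocedal, Y. Singer. A stochastic quasi-Newton method for large-scale optimization. arXiv:1401.7020.

[2] F. Roosta-Khorasani, M. W. Mahoney. Sub-sampled Newton methods. *Math. Program.*, 2019.

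[3] R. Bollapragada, R. H. Byrd, J. Nocedal. Exact and inexact subsampled Newton methods for optimization. *IMA J. Numer. Anal.*, 2019.

[4] Z. Frangella, P. Rathore, S. Zhao, M. Udell. SketchySGD: Reliable stochastic optimization via randomized curvature estimates. arXiv:2211.08597. Statements and numbering refer to the version marked as submitted on December 22, 2023.

[5] J. A. Tropp, A. Yurtsever, M. Udell, V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NeurIPS*, 2017.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[7] S. Y. Meng, S. Vaswani, I. Laradji, M. Schmidt, S. Lacoste-Julien. Fast and furious convergence: Stochastic second-order methods under interpolation. *AISTATS*, 2020.

[8] M. Scott, T. Xu, Z. Tang, A. Pichette-Emmons, Q. Ye, Y. Saad, Y. Xi. Design criteria for SGD preconditioners: Local conditioning, noise floors, and basin stability. arXiv:2511.19716.

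[9] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. arXiv:2212.00781.

[10] R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, P. Richtárik. SGD: General analysis and improved rates. *ICML*, 2019.

[11] Z. Frangella, P. Rathore, S. Zhao, M. Udell. PROMISE: Preconditioned stochastic optimization methods by incorporating scalable curvature estimates. arXiv:2309.02014.

[12] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[13] S. Vary, T. Farghly, I. Kuzborskij, P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989.

[14] S. An, X. Huo. When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498.

[15] C. Cartis, N. I. M. Gould, Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180.

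[16] P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Phys. Rep.*, 2002.

[17] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 4.3

The first two claims follow from Taylor's formula at $w_\star$.

For logistic regression, let $\psi(t)=\log(1+e^{-t})$. Since $g(w_\star)=0$, the gap $F$ is the mean of the Bregman divergences of the $f_i$. It therefore suffices to treat each term separately, and the ridge term has overshoot one.

Put $t=\mathbf a_i^Tw$, $t_\star=\mathbf a_i^Tw_\star$ and $d=|t-t_\star|$. The divergence of $\psi$ is $\int_0^d\psi''(t_s)\,s\,ds$, where $t_s$ lies at distance $s$ from $t$ toward $t_\star$.

If $|t|\ge|t_\star|$, then $\psi''(t_s)\ge\psi''(t)$, and the integral is at least $\frac12\psi''(t)d^2$. Otherwise $d\le2|t_\star|$. Since $|\psi'''|\le\psi''$, the integral is then at least $\psi''(t)\min\{d,1\}^2/(2e)$. In both cases, the ratio of $\frac12\psi''(t)d^2$ to the divergence is at most $e\max\{1,4t_\star^2\}\le3+11t_\star^2$. ∎

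### A.2. Proof of Proposition 4.4

Since $0\preceq\rho D^{-2}\preceq I/4$, we have $\frac12I\preceq M_s\preceq2I$. In both models, $\frac12Q\preceq Q_\pm\preceq\frac32Q$.

Take $\varrho$ small enough that the balls of radius $\varrho$ around the points of $Z$ are disjoint. Each cutoff in (2.3) equals one near its center, so $\tilde\varphi_\pm$ is smooth. At distance $d$ from the center, the cutoff has gradient $O(1/(Rd))$ and Hessian $O(1/(Rd^2))$. Writing $\beta$ for its value, we obtain
$$\nabla^2\tilde\varphi_\pm=(1-\beta)Q_\pm+\beta M_s+O(1/R),\tag{A.1}$$
uniformly in $\varrho$ and $Z$. For large $R$, therefore,
$$\tfrac14\operatorname{diag}(a,\min\{b,1\})\preceq\nabla^2\tilde\varphi_\pm\preceq4\operatorname{diag}(1,\theta).$$

Conjugating by $D$ and using $\theta a\le b$ gives the stated $\mu$ and $L$ for every $f_i$. We may then take $\gamma_u^\rho=\gamma^{\max}=L/\rho=16\theta\le16\Lambda$. Convexity of both sample losses gives $\nabla^2f_i\preceq2H$, so $\tau=2$ is valid. Also $\rho/\mu\le1/a=4\Gamma$.

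On $Z$, the functions $\tilde\varphi_\pm$ have the same values and gradients as $\varphi_\pm$. Hence $w_\star=0$, and the additive model has variance $4\rho\varsigma^2=\sigma^2$. In the interpolating model, all gradients vanish at the origin.

At each point of $Z$, both Hessians equal $M_s$. So the sketch is exact and $P=DA_s^{-1}D$. In the variable $z=Dw$, the update is (2.2), and by induction the run stays in $Z$. This proves items 2 and 3.

It remains to bound the overshoot, which is invariant under linear changes of variables. Let $\tilde\varphi=\frac12(\tilde\varphi_++\tilde\varphi_-)$.

- In the ball around the origin, $\tilde\varphi(z)=\frac12z^T((1-\beta)Q+\beta M_1)z$. By (A.1), the overshoot there is at most $2$ for large $R$.
- Elsewhere, $\tilde\varphi\ge\varphi/2$ once $\varrho$ is small, because the perturbation is $O(\varrho^2)$ and $\varphi$ is positive at the other centers. Also $\nabla^2\tilde\varphi\preceq Q+3I\preceq16\Gamma Q$. So the overshoot is at most $32\Gamma$.

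This proves item 1.

Finally, each summand in (2.3) has the form $\varrho^2\Psi((z-\bar z)/\varrho)$, where $\Psi$ depends on $\bar z$ only through $\operatorname{sgn}\bar y$. Both signs occur in $Z$. So the set of pairs $(\nabla^2\tilde\varphi_+(z),\nabla^2\tilde\varphi_-(z))$ does not depend on $Z$ or $\varrho$, which proves item 4. ∎

### A.3. Proof of Lemma 4.5

The sign $s_k$ is known at time $j=j(k)$. Taking expectations in (2.2) gives
$$\mathbb Ex_{k+1}=(1-\alpha)\mathbb Ex_k+\delta h\,\mathbb E[s_ky_k],$$
$$\mathbb E[s_ky_{i+1}]=(1-h)\mathbb E[s_ky_i]+\delta\alpha\,\mathbb Ex_i\qquad(j\le i<k).$$
Suppose $\mathbb Ex_i\ge0$ for all $i\le k$. The second identity gives $\mathbb E[s_ky_k]\ge(1-h)^u\,\mathbb E|y_j|\ge\frac34\mathbb E|y_j|$. The first identity then gives the claimed inequality and $\mathbb Ex_{k+1}\ge0$. ∎

### A.4. Proof of Lemma 4.6

Since $P$ is good, $H(w)\preceq\Lambda P$ for all $w$. The descent lemma gives
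$$F_{k+1}\le F_k-\tfrac\eta2\mathbb E\|g(w_k)\|_{P^{-1}}^2+\tfrac12\eta^2\Lambda v.\tag{A.2}$$
Let $w'$ be any point known at time $k$. Expand $\|w_{k+1}-w'\|_P^2$, apply convexity, and bound the squared gradient by (A.2). This gives
$$2\eta\big(F_{k+1}-\mathbb EF(w')\big)\le\mathbb E\|w_k-w'\|_P^2-\mathbb E\|w_{k+1}-w'\|_P^2+2\eta^2v.\tag{A.3}$$

(a) Fix $k$, and let $\bar F_l$ be the mean of $F_{k-l},\dots,F_k$. Summing (A.3) with $w'=w_{k-l}$ gives $\bar F_l\le F_{k-l}+\eta v$. Inequality (A.2) gives $\bar F_l\le F_{k-l}+\eta^2\Lambda vl$. Hence
$$\bar F_l\le F_{k-l}+e_l,\qquad e_l=\eta v\min\{1,\eta\Lambda l\}.$$
As in [17], $l\bar F_{l-1}=(l+1)\bar F_l-F_{k-l}\le l\bar F_l+e_l$. Iterating up to $l=k-i$ yields
$$F_k\le F_i+e_{k-i}+\sum_{l=1}^{k-i}\frac{e_l}l .$$
Here $e_{k-i}\le2\eta v\ell$. Since $\min\{1/l,\eta\Lambda\}\le2\eta\Lambda/(1+\eta\Lambda l)$, the sum is also at most $2\eta v\ell$.

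(b) If $T\Lambda\le1$, unbiasedness, Jensen's inequality and (A.2) give
$$\|\mathbb Ew_u-w_0\|_P^2\le T\eta\sum_{k<u}\mathbb E\|g(w_k)\|^2_{P^{-1}}\le2T\big(F_0-F_u+\eta vT\Lambda/2\big),$$
and $T\Lambda/2\le\ell$. If $T\Lambda>1$, sum (A.3) with $w'=w_0$ and apply (a) to get
$$\mathbb E\|w_u-w_0\|_P^2\le2T(F_0-F_u+4\eta v\ell+\eta v).$$
Now use Jensen's inequality and $1\le2\ell$.

(c) Sum (A.3) with $w'=w_\star$ and apply (a).

(d) Each $f_i$ is convex and $2\tau\gamma^{\max}$-smooth in the $P$-norm. Co-coercivity gives
$$\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w_\star)\|^2_{P^{-1}}\le4\tau\gamma^{\max}F(w).$$
The variance formula for sampling without replacement and $P\succeq\rho I$ then give
$$\mathbb E\|g_B(w)-g(w)\|_{P^{-1}}^2\le\frac\nu n\sum_i\|\nabla f_i(w)\|^2_{P^{-1}}\le\frac{2\sigma^2}\rho+4\mathcal VF(w).$$
By (a), $v\le2\sigma^2/\rho+4\mathcal VF_0+16\eta\ell\mathcal Vv$. Rearranging proves the claim. ∎

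### A.5. Proof of Corollary 4.10

Take $u=\Lambda=1$ and $\eta\le1$, so that $b=1/4$. By Proposition 4.4, the constants of the instances do not depend on $\eta$ or $N$, and $\mathcal L_P\le64$. At points of $Z$ we have $\nabla^2f_i\succeq\rho I$, which gives $\mathcal L_P\ge1/2$. The hypothesis $\mu\le\rho\le L$ holds, and the events on which [4] conditions hold surely.

*Convex guarantee.* Let $D_0=\|\hat w^{(0)}-w_\star\|_{P_0}$, where $P_0$ is the first preconditioner. For large $m$, Theorem 4.13 of [4] takes $S=1$ and $\eta=D_0\sqrt{\rho/(2\sigma^2m)}$. It asserts that the expected error is at most
$$8\mathcal L_PD_0^2/m+\sqrt{2\rho}\,\sigma D_0/\sqrt m.$$
Take $\rho=\sigma=1$ and $z_0=(1,0)$, so that $D_0^2=1/(1-\delta^2)$. Set $\Gamma=\eta m/56$. Then $\chi\eta\ge D_0^2/112$, while $F(\hat w^{(0)})=1/(8\Gamma)\to0$. For all large $m$, Theorem 4.8 gives an error of at least $c_0/112$. The asserted bound tends to zero.

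*Strongly convex guarantee.* For small $\epsilon$, Theorem 4.15 of [4] takes $\eta=\epsilon\rho/(8\sigma^2)$. It asserts error at most $\epsilon$ once $mS$ exceeds a threshold, and on our instances this threshold does not depend on $N$. Take $\Gamma\ge64$ and $\Delta=\epsilon$. For every $m\ge2$ and all large $S$, Theorem 4.8 with $N\ge mS$ gives error at least $c_0\Gamma\epsilon/8$. This exceeds $\epsilon$ for large $\Gamma$.

*Interpolation guarantee.* Corollary 4.16 of [4] asserts linear convergence at $\eta=1/(4\mathcal L_P)$, which lies in $[1/256,1/2]$. For $\Gamma\ge256C_0b_g$, Theorem 4.9 gives error at least $4^SF(\hat w^{(0)})$ whenever $m\ge8\Gamma/\eta$. The stage length used in [4] is at least $4\rho/(\eta\gamma_\ell\mu)$. Our instance has $\rho/\mu\ge\Gamma$ and $1/\gamma_\ell\ge2\Gamma$, so that stage length is covered. ∎

### A.6. Proof of Corollary 4.11

*Lower bound.* Consider a successful choice. It has $m\ge2$, since for $m=1$ the output equals the input.

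Suppose $mS<56\Gamma/\eta=14/\alpha$. Start the additive instance on the positive $x$-axis with $F=C_1\epsilon$. By Lemma 4.5, the output has $\mathbb E\hat x\ge(1-\alpha)^{mS}x_0\ge e^{-28}x_0$, so its expected error exceeds $\epsilon$. Hence $mS\ge56\Gamma/\eta$.

Theorem 4.8 now requires $c_0\Gamma K\min\{\eta\Lambda,1/u\}\le1$. If $u<c_0\Gamma K$, this forces $\eta\le1/(c_0\Gamma\Lambda K)$. Therefore $mS\ge56c_0\Gamma^2\Lambda K$.

*Upper bounds.* Apply Theorem 4.7 with the constants $(32\Lambda,32\Gamma,64\Lambda/b_g)$.

- In case 1, take $\eta=c'/(\Gamma\Lambda K)$ with $c'$ a small absolute constant. Then $\eta u\Lambda=O(1)$ and $\tilde\chi=O(\Gamma\Lambda)$.
- In case 2, take $\eta=\Gamma/u$. Then $\tilde\chi=O(\log(e\Gamma\Lambda))$.

In both cases $\eta u\le\Gamma$, and $\eta\tilde\chi K$ can be made smaller than any given absolute constant by the choice of $c'$ or $C$. Since $K\ge\Lambda$, the learning-rate restrictions hold and the noise term is at most $\epsilon/2$. A constant number of stages of length $O(\Gamma/\eta)$ brings the remaining term below $\epsilon/2$. ∎
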